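\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lemm}[thrm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfnt}[thrm]{Definition}
\newtheorem{remk}[thrm]{Remark}
\newtheorem{exa}[thrm]{Example}
\newcommand{\id}{{\rm id}}

\begin{document}
\title{\bf A short proof of the formula for the pointwise supremum of the set of copulas with a given curvilinear section}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ouyang, Sun and Zhang found a formula for the pointwise supremum of all bivariate copulas with a given section along the graph of an increasing bijection $\phi$ of $[0,1]$. We give a short, self-contained proof of this formula, valid for every such $\phi$ and every admissible section. Both the upper bound and its attainment follow from the minimality of the Jordan decomposition. The same decomposition yields a criterion, in terms of derivatives, for the supremum to be a copula.

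{\it Keywords:} Copula, Curvilinear section, Total variation, Jordan decomposition
\end{abstract}

\section{Introduction}

By Sklar's theorem~\cite{S59}, a joint distribution is described by its marginals together with a copula. In applications such as finance and insurance, the copula is often known only in part, and one then looks for the best bounds that are compatible with the available information.

A typical piece of information is the diagonal section. The least copula with a given diagonal section is the Bertino copula, whereas a greatest one need not exist. Kokol Bukov\v{s}ek et al.~\cite{KMS24} determined the pointwise supremum of these copulas, answering a question from~\cite{NQRU08}. De Baets et al.~\cite{BMJ19} replaced the diagonal by the graph of an increasing bijection $\phi$ of $[0,1]$, and Ouyang et al.~\cite{OSZ} obtained the pointwise supremum in this setting.

The proofs in~\cite{KMS24,OSZ} have two independent parts. For the upper bound, the total variation is rewritten in terms of alternating partitions, and the volumes of several families of rectangles attached to a partition are added up. For the attainment, an auxiliary function is shown to be increasing and $1$-Lipschitz. This is followed by a case analysis over three types of rectangles in~\cite{OSZ}, and by an appeal to a theorem of Durante et al.~\cite{DMPS07} in~\cite{KMS24}. Recently, Ouyang and Zhang~\cite{OZ} used the latter theorem to construct a whole family of copulas with a given curvilinear section, and Ansari~\cite{A26} gave a short existence proof by quantile couplings. These two papers do not treat the upper bound.

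Our aim is to derive both parts from one classical fact: among all ways of writing a function as a difference of two increasing functions, the Jordan decomposition has the smallest increments. Two applications of this fact produce the extremal copula, and a third gives the upper bound. The proof needs no alternating partitions, no classification of rectangles and no construction theorem for copulas.

Two ingredients are not ours. The splitting of the auxiliary function into two functions of one variable appears, for the diagonal, in the proof of~\cite[Theorem 3.3]{KMS24}. As we recall it, writing such a copula as a sum of two minima, with generators constrained by positive and negative variations, occurs in the work of Omladi\v{c} and \v{S}kulj~\cite{OS} on maximal copulas with a given track section, which splits the mass of a copula along the track. We cite that work from memory and claim no priority for the device. Our contribution is the direct argument for the upper bound and the reduction of the whole theorem to a single lemma.

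Section~\ref{Sec-Pre} collects the notation and this lemma, and the formula is proved in Section~\ref{Sec-Formula}. As an application, Section~\ref{Sec-Cop} characterizes by means of derivatives when the supremum is a copula, which settles a question raised in~\cite{OSZ}.

\section{Preliminaries}\label{Sec-Pre}

In this section, we fix the notation for copulas, sections and variations. The word \emph{increasing} is used in the weak sense.

\begin{dfnt}\cite{N06}
A function $C\colon[0,1]^2\to[0,1]$ is a \emph{copula} if\\
(C1) $C(t,0)=C(0,t)=0$ and $C(t,1)=C(1,t)=t$ for every $t\in[0,1]$;\\
(C2) $C$ is \emph{$2$-increasing}: every rectangle $R=[x_1,x_2]\times[y_1,y_2]$ has a nonnegative volume
\[
V_C(R)=C(x_2,y_2)-C(x_2,y_1)-C(x_1,y_2)+C(x_1,y_1).
\]
\end{dfnt}

Volume is additive, so for a copula it grows with the rectangle. In particular, $C(x,y)\le\min\{x,y\}$. If $u$ and $v$ are increasing, then $\min\{u(x),v(y)\}$ is $2$-increasing, because the volume of $R$ is the length of $[u(x_1),u(x_2)]\cap[v(y_1),v(y_2)]$.

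\begin{dfnt}\cite{BMJ19,OSZ}
Let $\Phi$ denote the set of increasing bijections of $[0,1]$. For $\phi\in\Phi$, the set $\Delta_\phi$ of \emph{admissible sections} consists of the functions $\Gamma\colon[0,1]\to[0,1]$ such that\\
(S1) $\max\{0,t+\phi(t)-1\}\le\Gamma(t)\le\min\{t,\phi(t)\}$ for every $t\in[0,1]$;\\
(S2) $\Gamma$ and $\id+\phi-\Gamma$ are increasing, where $\id(t)=t$.\\
We write $\mathbb{C}_\Gamma$ for the set of copulas $C$ with $C(t,\phi(t))=\Gamma(t)$ for all $t$.
\end{dfnt}

Put $\hat\Gamma=\id-\Gamma$ and $\tilde\Gamma=\phi-\Gamma$. Both functions are differences of increasing functions, and both vanish at $0$ and $1$.

Let $\mathbb{V}_a^b(f)$ be the total variation of $f$ on $[a,b]$, with $\mathbb{V}_b^a(f)=-\mathbb{V}_a^b(f)$. For a function $f$ of bounded variation on $[0,1]$ with $f(0)=0$, the \emph{Jordan decomposition} $f=P-N$ is given by
\[
P(t)=\frac12\Big(\mathbb{V}_0^t(f)+f(t)\Big),\qquad N(t)=\frac12\Big(\mathbb{V}_0^t(f)-f(t)\Big).
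\]
The functions $P$ and $N$ vanish at $0$, and they are increasing since $\mathbb{V}_a^b(f)\ge|f(b)-f(a)|$ for $a\le b$. The following classical lemma expresses their minimality.

\begin{lemm}\label{lemm-Jordan}
If $f=F-G$ on an interval $I\subseteq[0,1]$, where $F$ and $G$ are increasing on $I$, then $F-P=G-N$ is increasing on $I$.
\end{lemm}
\begin{proof}
For $a\le b$ in $I$, we have $\mathbb{V}_a^b(f)\le F(b)-F(a)+G(b)-G(a)$. Adding $f(b)-f(a)$ to both sides and dividing by $2$ gives $P(b)-P(a)\le F(b)-F(a)$.
\end{proof}

\section{Formula for the pointwise supremum of $\mathbb{C}_\Gamma$}\label{Sec-Formula}

In this section, we show that the two functions introduced in~\cite{OSZ} belong to $\mathbb{C}_\Gamma$, and then that each of them dominates $\mathbb{C}_\Gamma$ on one side of the curve.

Fix $\phi\in\Phi$ and $\Gamma\in\Delta_\phi$. Given a point $(x,y)\in[0,1]^2$, we always write $s=\phi^{-1}(y)$. Define
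\begin{align*}
f_1(x,y)&=x-\frac12\Big(\mathbb{V}_s^x(\hat\Gamma)+\hat\Gamma(x)+\hat\Gamma(s)\Big),\\
f_2(x,y)&=y-\frac12\Big(\mathbb{V}_x^s(\tilde\Gamma)+\tilde\Gamma(x)+\tilde\Gamma(s)\Big),
\end{align*}
and $C_i(x,y)=\min\{x,y,f_i(x,y)\}$ for $i=1,2$. From now on, $\hat\Gamma=P-N$ is the Jordan decomposition of $\hat\Gamma$. Since $\mathbb{V}_s^x=\mathbb{V}_0^x-\mathbb{V}_0^s$, we have
\begin{equation}\label{eq-f1}
f_1(x,y)=x-P(x)+N(s)=\Gamma(x)-N(x)+N(s).
\end{equation}

\begin{remk}\label{remk-sym}
Exchanging the coordinates replaces $(\phi,\Gamma)$ by $(\phi^{-1},\Gamma\circ\phi^{-1})$, which is again admissible, and replaces $\hat\Gamma$ by $\tilde\Gamma\circ\phi^{-1}$. Total variation is unaffected by an increasing change of parameter. Hence this exchange swaps $C_1$ with $C_2$, as well as the two sides of the curve, and it suffices to treat $C_1$ in the next two proofs.
\end{remk}

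\begin{thrm}[{\cite[Theorem 3.5]{OSZ}}]\label{thrm-attain}
For every $\phi\in\Phi$ and $\Gamma\in\Delta_\phi$, both $C_1$ and $C_2$ belong to $\mathbb{C}_\Gamma$.
\end{thrm}
\begin{proof}
Lemma~\ref{lemm-Jordan}, applied to $\hat\Gamma=\id-\Gamma$ and to $\hat\Gamma=(\id+\phi-\Gamma)-\phi$, shows that $\id-P$ and $\phi-N$ are increasing. Consider
\[
S(x,y)=\min\{P(x),\,N(s)\}+\min\{x-P(x),\,y-N(s)\}.
\]
Each summand has the form $\min\{u(x),v(y)\}$, where $u$ and $v$ are increasing, $u(0)=v(0)=0$, and $u(1)=v(1)$ because $P(1)=N(1)$. Such a function is $2$-increasing, vanishes when $xy=0$, and has margins $u$ and $v$. The margins of the two summands add up to $x$ and $y$, so $S$ is a copula.

Expanding the sum of the two minima and using~\eqref{eq-f1}, we get
\[
S(x,y)=\min\{x,\ y,\ f_1(x,y),\ x+y-f_1(x,y)\}.
\]
By~\eqref{eq-f1}, $f_1$ is increasing in each variable and $f_1(t,\phi(t))=\Gamma(t)$. Thus $f_1(x,y)\le\Gamma(\max\{x,s\})\le\max\{x,y\}$, so the fourth entry is at least $\min\{x,y\}$ and can be dropped. Therefore $C_1=S$ is a copula, and $C_1(t,\phi(t))=\min\{t,\phi(t),\Gamma(t)\}=\Gamma(t)$.
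\end{proof}

The $\phi$-splice of $C_1$ and $C_2$ is the function
\[
\bar C_\Gamma(x,y)=
\begin{cases}
C_1(x,y) & \text{if } y\le\phi(x),\\
C_2(x,y) & \text{if } y\ge\phi(x).
\end{cases}
\]
We now come to the main theorem.

\begin{thrm}[{\cite[Theorem 3.6]{OSZ}}]\label{thrm-main}
For every $\phi\in\Phi$, $\Gamma\in\Delta_\phi$ and $(x,y)\in[0,1]^2$,
\[
\bar C_\Gamma(x,y)=\max\{C(x,y)\mid C\in\mathbb{C}_\Gamma\}.
\]
\end{thrm}
\begin{proof}
By Remark~\ref{remk-sym}, we may assume that $y\le\phi(x)$, \emph{i.e.}, $s\le x$. Let $C\in\mathbb{C}_\Gamma$. For $t\in[s,1]$, put
\begin{align*}
F(t)&=V_C([0,t]\times[y,1])=t-C(t,y),\\
G(t)&=V_C([0,t]\times[y,\phi(t)])=\Gamma(t)-C(t,y).
\end{align*}
Both rectangles grow with $t$, so $F$ and $G$ are increasing. Moreover, $F-G=\hat\Gamma$ and $G(s)=0$. Lemma~\ref{lemm-Jordan} therefore gives $G(x)\ge N(x)-N(s)$, that is,
\[
C(x,y)\le\Gamma(x)-N(x)+N(s)=f_1(x,y).
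\]
Since also $C(x,y)\le\min\{x,y\}$, we obtain $C(x,y)\le C_1(x,y)$. By Theorem~\ref{thrm-attain}, the bound is attained by $C=C_1$.
\end{proof}

For $\phi=\id$, this is the formula of~\cite[Theorem 3.6]{KMS24}.

\section{Characterization of when the pointwise supremum of $\mathbb{C}_\Gamma$ is a copula}\label{Sec-Cop}

In this section, we apply the Jordan decomposition to the question of whether $\bar C_\Gamma$ is a copula. Since $\Gamma$ is continuous by (S2), the set
\[
U=\{t\in[0,1]\mid\Gamma(t)<\min\{t,\phi(t)\}\}
\]
is open. A characterization by three inequalities between total variations is given in~\cite[Theorem 4.3]{OSZ}. Proposition 4.6 of that paper states that the condition
\begin{equation}\label{eq-cond}
\Gamma'(t)\in\{0,\,1+\phi'(t)\}\quad\text{for almost every } t\in U
\end{equation}
is sufficient, and its necessity is left open there.

Let $\tilde\Gamma=\tilde P-\tilde N$ be the Jordan decomposition of $\tilde\Gamma$, and put $D=\Gamma-N-\tilde N$. In the same way as~\eqref{eq-f1}, we have
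\begin{equation}\label{eq-f2}
f_2(x,y)=\Gamma(s)-\tilde N(s)+\tilde N(x),
\end{equation}
and consequently
\begin{equation}\label{eq-diff}
f_1(x,y)-f_2(x,y)=D(x)-D(s).
\end{equation}

\begin{lemm}\label{lemm-D}
The function $D$ is increasing and $1$-Lipschitz, and almost everywhere
\[
D'=\min\{1,\ \phi',\ \Gamma',\ 1+\phi'-\Gamma'\}.
\]
\end{lemm}
\begin{proof}
We saw in the proof of Theorem~\ref{thrm-attain} that $\phi-N$ and $\Gamma-N=\id-P$ are increasing. Their difference is $\tilde\Gamma$, so $D=(\Gamma-N)-\tilde N$ is increasing by Lemma~\ref{lemm-Jordan}. As $\id-D=P+\tilde N$ is increasing too, $D$ is $1$-Lipschitz.

For any $f$ of bounded variation, the derivative of $t\mapsto\mathbb{V}_0^t(f)$ equals $|f'|$ almost everywhere~\cite[Chapter 7]{WZ77}. Hence
\[
D'=\Gamma'+\min\{0,1-\Gamma'\}+\min\{0,\phi'-\Gamma'\}
\]
almost everywhere, and expanding the sum gives the stated minimum.
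\end{proof}

\begin{thrm}\label{thrm-cop}
For $\phi\in\Phi$ and $\Gamma\in\Delta_\phi$, the following are equivalent:
\begin{itemize}
\item[\rm (i)] $\bar C_\Gamma$ is a copula;
\item[\rm (ii)] $D$ is constant on every interval contained in $U$;
\item[\rm (iii)] for almost every $t\in U$, we have $\phi'(t)=0$ or $\Gamma'(t)\in\{0,1+\phi'(t)\}$.
\end{itemize}
\end{thrm}
\begin{proof}
The equivalence of (ii) and (iii) follows from Lemma~\ref{lemm-D}, since the four entries of the minimum are nonnegative. For $a<b$, write $R_{a,b}=[a,b]\times[\phi(a),\phi(b)]$.

(i)$\Rightarrow$(ii). If $a<b$ are close enough to a given point of $U$, then $\Gamma(b)\le\min\{a,\phi(a)\}$. By~\eqref{eq-f1} and~\eqref{eq-f2}, both $f_1(b,\phi(a))$ and $f_2(a,\phi(b))$ are at most $\Gamma(b)$, so they are the values of $\bar C_\Gamma$ at these two points. Thus
\[
0\le V_{\bar C_\Gamma}(R_{a,b})=\Gamma(a)+\Gamma(b)-f_1(b,\phi(a))-f_2(a,\phi(b))=D(a)-D(b).
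\]
As $D$ is increasing, it is locally constant on $U$.

(ii)$\Rightarrow$(i). The function $\bar C_\Gamma$ inherits (C1) from $C_1$ and $C_2$. Any rectangle can be cut into finitely many rectangles, each of which lies on one side of the curve or is of the form $R_{a,b}$. Those of the first kind have nonnegative volume by Theorem~\ref{thrm-attain}. For $R_{a,b}$, it suffices to show that $C_1=C_2$ at one of the points $(a,\phi(b))$ and $(b,\phi(a))$, because $\bar C_\Gamma$ then agrees with a single copula at all four vertices.

If $[a,b]\subseteq U$, this follows from (ii) and~\eqref{eq-diff}. Otherwise, some $t\in[a,b]$ satisfies $\Gamma(t)=t$ or $\Gamma(t)=\phi(t)$. In the first case, every $C\in\mathbb{C}_\Gamma$ satisfies
\[
0\le a-C(a,\phi(b))=V_C([0,a]\times[\phi(b),1])\le V_C([0,t]\times[\phi(t),1])=0,
\]
so $C_1$ and $C_2$ both equal $a$ at $(a,\phi(b))$. In the second case, by symmetry, both equal $\phi(a)$ at $(b,\phi(a))$.
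\end{proof}

In particular, if $\phi'>0$ almost everywhere, then~\eqref{eq-cond} is necessary and sufficient for $\bar C_\Gamma$ to be a copula. For $\phi=\id$, this is the condition in~\cite[Theorem 3.8]{KMS24}. The following example shows that necessity fails for general $\phi\in\Phi$.

\begin{exa}
Let $\phi\in\Phi$ be singular, \emph{i.e.}, $\phi'=0$ almost everywhere; Minkowski's question mark function is one such choice. By Theorem~\ref{thrm-cop}, $\bar C_\Gamma$ is a copula for every $\Gamma\in\Delta_\phi$. Take $\Gamma(t)=t\phi(t)$, the section of the independence copula. Then $U=\,]0,1[\,$, and for almost every $t$ we have
\[
0<\Gamma'(t)=\phi(t)<1=1+\phi'(t).
\]
Hence~\eqref{eq-cond} does not hold.
\end{exa}

\begin{thebibliography}{99}
\bibitem{A26} J. Ansari, Couplings with prescribed maxima: A short proof of the quasi-copula characterization, arXiv:2610.30642.
\bibitem{BMJ19} B. De Baets, H. De Meyer, T. Jwaid, On the degree of asymmetry of a quasi-copula with respect to a curve, Fuzzy Sets Syst. 354 (2019) 84--103.
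\bibitem{DMPS07} F. Durante, R. Mesiar, P.L. Papini, C. Sempi, 2-Increasing binary aggregation operators, Inf. Sci. 177 (2007) 111--129.
\bibitem{KMS24} D. Kokol Bukov\v{s}ek, B. Moj\v{s}kerc, N. Stopar, Exact upper bound for copulas with a given diagonal section, Fuzzy Sets Syst. 480 (2024) 108865.
\bibitem{N06} R.B. Nelsen, An Introduction to Copulas, 2nd ed., Springer, New York, 2006.
\bibitem{NQRU08} R.B. Nelsen, J.J. Quesada-Molina, J.A. Rodr\'{\i}guez-Lallena, M. \'{U}beda-Flores, On the construction of copulas and quasi-copulas with given diagonal sections, Insur. Math. Econ. 42 (2008) 473--483.
\bibitem{OS} M. Omladi\v{c}, D. \v{S}kulj, A complete characterization of maximal copulas with a given track section, preprint (cited from memory).
\bibitem{OSZ} Y. Ouyang, Y. Sun, H.-P. Zhang, On the pointwise supremum of the set of copulas with a given curvilinear section, arXiv:2412.20629.
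\bibitem{OZ} Y. Ouyang, H.-P. Zhang, On the existence of absolutely continuous copulas with a given curvilinear section, arXiv:2612.42511.
\bibitem{S59} A. Sklar, Fonctions de r\'{e}partition \`{a} $n$ dimensions et leurs marges, Publ. Inst. Statist. Univ. Paris 8 (1959) 229--231.
\bibitem{WZ77} R.L. Wheeden, A. Zygmund, Measure and Integral, Marcel Dekker, New York, 1977.
\end{thebibliography}

\end{document}
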